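# Reach-avoid Backstepping on the Whole Safe Set for MIMO Systems with Mixed Relative Degrees and Unbounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reach-avoid backstepping starts from a certificate for a single integrator and certifies a part of the safe set. We determine when the whole safe set can be certified, without assuming an initial certificate. We consider smooth square control-affine systems with unbounded inputs, a vector relative degree throughout the safe set, and no finite escape of the internal dynamics. The safe and target output sets are arbitrary open sets. If some output has relative degree at least two, one smooth static feedback steers every safe state safely to the target if and only if every connected component of the safe output set meets the target. The feedback has a smooth guidance-barrier function that is positive exactly on the safe set. It can be chosen to meet any prescribed deadline under unmatched disturbances with any prescribed bound. The degree condition is sharp: the equivalence fails for a planar single integrator.

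## I. Introduction

A controller for a safety-critical system must bring the system to its goal without violating constraints on the way. The value of a formal guarantee for this reach-avoid task depends on the set of initial states that it covers. The largest possible such set is the safe set itself.

Scalar certificates are a standard source of such guarantees. Control barrier functions certify safety [1], and the exponential control guidance-barrier functions (ECGBFs) of Xue [2] certify safety and reachability with one inequality. For outputs of high relative degree, barrier functions can be built by backstepping [3], [4].

Our starting point is the theorem of Ding, Yuan and Deka [5], which brings backstepping to ECGBFs for multi-input multi-output (MIMO) systems. It assumes that the function defining the safe outputs is already an ECGBF for a single integrator. The set it certifies contains only a bounded range of output derivatives above each output. Later work adds input constraints and sampling to this construction [6], and unmatched disturbances to safety backstepping [7]. Both retain a first-order certificate as a hypothesis and restrict the initial derivatives.

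Other methods allow arbitrary initial derivatives. Barrier Lyapunov functions do so for interval constraints [8]. Sawant and Tayebi [9] lift a given first-order planner to a double integrator among obstacles, with convergence from almost every state. Among obstacles, continuous static stabilization of a point generally has to omit some states [10]. This has motivated controllers with logic variables [11]. Deadlines can be met with time-varying tubes that contain the initial state [12].

Entering an open set is a weaker requirement than stabilizing a point. We show that it still has a topological obstruction for first-order systems, and that one additional integrator removes this obstruction. For unbounded inputs, and under Assumption 1 below (a vector relative degree on the safe set and no hidden finite escape), our contributions are as follows.

- If some relative degree is at least two, we give a necessary and sufficient condition for reach-avoid control from the whole safe set: each component of the safe output set must meet the target (Theorem 1). The sets need not be bounded, regular, or of finite topological type. We obtain a smooth ECGBF and a smooth static controller for any prescribed deadline and disturbance bound.
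- For tame safe sets, which include those defined by a polynomial inequality, the same condition suffices for all relative degrees, and safety persists after arrival. For a single integrator with a relatively compact target, tameness is also necessary (Theorem 2).

Consequently, Theorem 1 cannot be obtained by lifting a single-integrator controller, since there may be none (Example 2). Its proof uses the velocity of one output as a clock. Overcoming obstructions by time-varying feedback, with motions that are later undone, is an idea of Coron [13]. To our knowledge, its realization by static feedback for the present problem is new, as is the resulting characterization.

*Notations:* Smooth means $C^\infty$, $|\cdot|$ is the Euclidean norm, and $e_i$ is the $i$th unit vector. An *exhaustion function* of an open set $M$ is a smooth $P:M\to[1,\infty)$ with compact sublevel sets. Every open set has one. If $q$ is continuous on a relatively closed subset of $M$, then $q<Q(P)$ there for some smooth nondecreasing $Q:\mathbb R\to[1,\infty)$, because $q$ is bounded on each sublevel set. We write $\exp(c)$ for the time-one flow of a compactly supported vector field $c$. We fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

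## II. Preliminaries and Background

We study the system

$$\dot x=f(x)+g(x)u+d(t),\qquad y=h(x),\tag{1}$$

where $\mathcal X\subseteq\mathbb R^n$ is open, $x\in\mathcal X$, $u,y\in\mathbb R^m$, and $f,g,h$ are smooth. The disturbance $d:[0,\infty)\to\mathbb R^n$ is measurable and locally bounded. The setting of [5] has $d=0$.

For continuous $\psi,\phi:\mathbb R^m\to\mathbb R$, put

$$Y=\{\psi>0\},\quad T=Y\cap\{\phi<0\},\quad \mathcal C=h^{-1}(Y),\quad \mathcal X^r=h^{-1}(\{\phi<0\}).$$

We assume $Y\neq\emptyset$. Every pair of open sets $T\subseteq Y$ can be written in this way.

**Problem 1** (Global Reach-avoid Controller Synthesis). Find a locally Lipschitz $k:\mathcal C\to\mathbb R^m$ such that, for $u=k(x)$ and $d=0$, every solution starting in $\mathcal C$ satisfies $x([0,t_0])\subseteq\mathcal C$ and $x(t_0)\in\mathcal X^r$ for some $t_0\ge0$.

### A. Guidance-barrier Functions

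**Definition 1** ([2], [5]). Let $\Psi:\mathcal X\to\mathbb R$ be $C^1$ and let $\mathcal C_\Psi=\{\Psi>0\}$. Then $\Psi$ is an *ECGBF with rate* $\lambda>0$ if

$$\sup_u\ \nabla\Psi\cdot(f+gu)\ge\lambda\Psi$$

on the closure of $\mathcal C_\Psi\setminus\mathcal X^r$ in $\mathcal X$.

Theorem 2 of [5] assumes that $\psi$ is an ECGBF for $\dot y=v$. This forces $\nabla\psi\neq0$ on $Y\setminus T$. It then forms $\Psi$ by subtracting squared backstepping errors from $\psi$, so that $\mathcal C_\Psi\subseteq\mathcal C$.

### B. Feedback Linearization

System (1) has *vector relative degree* $\gamma=(\gamma_1,\dots,\gamma_m)$ on $\mathcal C$ if, everywhere on $\mathcal C$, we have $\mathcal L_{g_j}\mathcal L_f^lh_i=0$ for $l\le\gamma_i-2$, and the matrix $A=(\mathcal L_{g_j}\mathcal L_f^{\gamma_i-1}h_i)_{ij}$ is invertible [14].

Let $r=\sum_i\gamma_i$ and $\eta^i_l=\mathcal L_f^{l-1}h_i$ for $1\le l\le\gamma_i$. Listing the outputs first gives a map $\eta:\mathcal X\to\mathbb R^r$ with

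$$\mathcal C=\eta^{-1}(Z_\gamma),\qquad Z_\gamma=Y\times\mathbb R^{r-m}.$$

Put $b_i=\mathcal L_f^{\gamma_i}h_i$. Along solutions in $\mathcal C$,

$$\dot\eta=E\eta+H\big(b(x)+A(x)u\big)+\delta,\qquad \delta=D\eta(x)\,d.\tag{2}$$

Here $(E\eta)^i_l=\eta^i_{l+1}$ for $l<\gamma_i$ and $(E\eta)^i_{\gamma_i}=0$. The $i$th column of $H$ is the unit vector of the coordinate $\eta^i_{\gamma_i}$.

Given a smooth $\Delta:Y\to[1,\infty)$, we call the disturbance *$\Delta$-bounded* along a solution if $|\delta(t)|\le\Delta(y(t))$ almost everywhere. It may enter every equation of (2).

**Assumption 1.**

- (A1) System (1) has vector relative degree $\gamma$ on $\mathcal C$.
- (A2) The set $h(\mathcal C)$ meets every connected component of $Y$.
- (A3) Let $x(t)\in\mathcal C$ be a solution on a bounded interval $[0,t^*)$. If $\eta(x(t))$ is Lipschitz in $t$ and stays in a compact subset of $Z_\gamma$, then $x(t)$ stays in a compact subset of $\mathcal X$.

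Condition (A2) only discards components that the output never visits. Condition (A3) excludes finite escape of the internal dynamics and does not require their stability. It is automatic when $\eta:\mathcal C\to Z_\gamma$ is a diffeomorphism.

## III. Global Reach-avoid Backstepping

This section constructs certificates with $\mathcal C_\Psi=\mathcal C$. We first specify the guarantee.

**Definition 2.** System (1) is *globally certifiable* if, for every $\lambda>0$ and every smooth $\Delta:Y\to[1,\infty)$, there are a bounded smooth $\Psi:\mathcal X\to[0,\infty)$ and a smooth $k:\mathcal C\to\mathbb R^m$ with the following properties.

- (G1) $\Psi$ is an ECGBF with rate $\lambda$, and $\mathcal C_\Psi=\mathcal C$.
- (G2) Every closed-loop solution with $\Delta$-bounded disturbance satisfies $\dot\Psi\ge\lambda\Psi$ at almost every time at which $x\in\mathcal C\setminus\mathcal X^r$.
- (G3) Every such solution starting in $\mathcal C$ is in $\mathcal X^r$ at some time $t_0<1/\lambda$, and stays in $\mathcal C$ on $[0,t_0]$.

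Our main result is the following.

**Theorem 1.** *Let Assumption 1 hold, and suppose that $\max_i\gamma_i\ge2$ or $m=1$. The following are equivalent.*

- *(a) Every connected component of $Y$ meets $T$.*
- *(b) For $d=0$, every state in $\mathcal C$ can be steered to $\mathcal X^r$ within $\mathcal C$ by an open-loop input.*
- *(c) Problem 1 has a solution.*
- *(d) System (1) is globally certifiable.*

The substance is the implication from (a) to (d). Section III-A reduces it to finding one function for a short integrator chain, and Section III-B constructs that function. Fix $\lambda$ and $\Delta$ throughout.

### A. Adding One Integrator at a Time

For any vector $\gamma$ of positive integers and any smooth $V,B:Z_\gamma\to\mathbb R$, set

$$\alpha_0=\nabla V\cdot E\eta+\Delta(y)\big(1+|\nabla V|^2\big)+\lambda V^2,\qquad \alpha=\alpha_0-B,\qquad \beta=H^\top\nabla V.$$

We call $(V,B)$ a *$\gamma$-pair* if $V$ is an exhaustion function of $Z_\gamma$, $B\ge0$ vanishes wherever $y\notin T$, and $\alpha<0$ wherever $\beta=0$.

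An exhaustion function $V$ can be completed to a pair whenever

$$\beta=0\ \text{ and }\ y\notin T\quad\Longrightarrow\quad\alpha_0<0.\tag{3}$$

Indeed, the relatively closed set $N=\{\beta=0,\ \alpha_0\ge0\}$ then lies in the open set $\{y\in T\}$. Choose a smooth $\zeta:Z_\gamma\to[0,1]$ equal to $1$ on $N$ and to $0$ where $y\notin T$, and take

$$B=\zeta\,(1+\alpha_0^2).\tag{4}$$

If $N$ is compact, $\zeta$ can have compact support, and then $B$ is bounded.

To a pair we associate Sontag's feedback [15]:

$$\kappa=-\frac{|\beta|^2\,\beta}{\sqrt{\alpha^2+|\beta|^4}-\alpha}.\tag{5}$$

Since $\alpha<0$ where $\beta=0$, the radicand and the denominator are positive everywhere. Hence $\kappa$ is smooth, and

$$\alpha+\beta\cdot\kappa=-\sqrt{\alpha^2+|\beta|^4}<0.\tag{6}$$

The next lemma adapts the usual backstepping argument of [3], [4], [7]. As in [8], the error term is added to a function that blows up at the boundary.

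**Lemma 1.** *Let $(V,B)$ be a $\gamma$-pair, and write $z$ for the additional coordinate $\eta^i_{\gamma_i+1}$ of $Z_{\gamma+e_i}$. Define*

$$V_+(\eta,z)=V(\eta)+\tfrac12\big(z-\kappa_i(\eta)\big)^2.\tag{7}$$

*Then $(V_+,B)$ is a $(\gamma+e_i)$-pair.*

*Proof.* On a sublevel set of $V_+$, the vector $\eta$ lies in a compact set and $z-\kappa_i(\eta)$ is bounded. So $V_+$ is an exhaustion function.

Suppose $\beta_+=0$ at a point. Its $i$th component gives $z=\kappa_i$, so $V_+=V$ and $\nabla V_+=(\nabla V,0)$ there. The other components then give $\beta_j=0$ for $j\ne i$. The new drift is $(E\eta+zHe_i,0)$. Therefore

$$\alpha_+=\alpha+\beta_i\kappa_i=\alpha+\beta\cdot\kappa<0.\qquad\blacksquare$$

**Lemma 2.** *Let Assumption 1 hold, and suppose that a $\gamma'$-pair exists for some $\gamma'\le\gamma$ (componentwise). Then there are $\Psi$ and $k$ as in Definition 2 for the given $\lambda$ and $\Delta$.*

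*If $B$ is bounded, every closed-loop solution from $\mathcal C$ with $\Delta$-bounded disturbance also exists and stays in $\mathcal C$ for all $t\ge0$. It visits $\mathcal X^r$ in every interval $[t,t+1/\lambda)$.*

*Proof.* Repeated use of Lemma 1 gives a $\gamma$-pair $(V,B)$ with the same $B$. Let $\kappa$ be its feedback (5), and set

$$k(x)=A(x)^{-1}\big(\kappa(\eta(x))-b(x)\big).\tag{8}$$

We have $\nabla V\cdot\delta\le\Delta(1+|\nabla V|^2)$. Thus (2) and (6) give, almost everywhere,

$$\dot V\le B-\lambda V^2.\tag{9}$$

Let $[0,t^*)$ be the maximal interval of a solution in $\mathcal C$. If $t^*<\infty$, then $V$ is unbounded on this interval. Otherwise $\eta$ would stay in a compact subset of $Z_\gamma$ with bounded derivative. By (A3), $x$ would then stay in a compact subset of $\mathcal C$, and the solution could be continued.

Suppose that $y(t)\notin T$ for all $t<\min\{t^*,1/\lambda\}$. Then $B=0$ and $V$ is nonincreasing at these times, so $t^*>1/\lambda$. By (9), $\frac{d}{dt}(1/V)\ge\lambda$. Hence $1/V>1$ at time $1/\lambda$, contradicting $V\ge1$. This proves (G3).

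If $B$ is bounded, (9) bounds $V$ on bounded intervals, so $t^*=\infty$. The preceding argument then applies from every starting time.

It remains to construct $\Psi$. For $j\ge1$, the function $\theta_j=e^{-V}\chi(V-j)$ has compact support in $Z_\gamma$, so it extends smoothly by zero to $\mathbb R^r$. Choose $\varepsilon_j>0$ with $\varepsilon_j\|\theta_j\|_{C^j}\le2^{-j}$, and put

$$\Psi(x)=\sum_{j\ge1}\varepsilon_j\,\theta_j(\eta(x)).$$

This function is smooth, bounded, and positive exactly on $\mathcal C$. The series can be differentiated term by term. Where $y\in Y\setminus T$, inequality (9) gives $-\dot V\ge\lambda$, and so

$$\dot\theta_j=e^{-V}\big(\chi(V-j)-\chi'(V-j)\big)(-\dot V)\ge\lambda\theta_j.$$

Summing proves (G2). For $d=0$, the same computation gives the ECGBF inequality at every point of $\mathcal C\setminus\mathcal X^r$. Every other point of the closure of this set lies outside $\mathcal C$. There $\Psi$ attains its minimum $0$, so $\nabla\Psi=0$ and the inequality holds as well. This proves (G1). $\blacksquare$

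When a suitable first-order function is available, these lemmas give an explicit controller.

**Proposition 1.** *Let Assumption 1 hold, with any $\gamma$. Suppose that $Y$ has an exhaustion function $F$ whose critical points all lie in $T$. Then (1) is globally certifiable.*

*The controller is obtained by taking $V=F$ and $B$ as in (4), applying (5) and (7) a total of $r-m$ times, and using (8). If the critical set of $F$ is compact, $B$ can be chosen bounded.*

*Proof.* For $\gamma'=(1,\dots,1)$ we have $\beta=\nabla F$. So (3) holds vacuously, and $N$ is the critical set of $F$. Apply Lemma 2. $\blacksquare$

### B. Using a Velocity as a Clock

Condition (a) does not guarantee that such an $F$ exists. We will instead construct a $(2,1,\dots,1)$-pair directly.

The first ingredient is a converse Lyapunov statement. For bounded $U$, results of this kind are due to Subbaraman and Teel [16]. We need unbounded $U$ and give a proof. Its last step is standard smoothing, as in [17].

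**Lemma 3.** *Let $U\subseteq M$ be open subsets of a Euclidean space, and let $G$ be a locally Lipschitz vector field on $M$. If every maximal forward solution of $\dot\xi=G(\xi)$ meets $U$, then $M$ has an exhaustion function $W$ with $\nabla W\cdot G<0$ on $M\setminus U$.*

*Proof.* Take an exhaustion function $P$ of $M$. Dividing $G$ by $1+(\nabla P\cdot G)^2$ changes neither the hypothesis nor the conclusion. We may therefore assume $|\nabla P\cdot G|\le1$, so that the flow $\Phi_t$ is complete.

*Step 1.* We construct a smooth $\omega\ge0$, vanishing outside $U$, such that

$$I_\omega(\xi):=\int_0^\infty\omega(\Phi_t\xi)\,dt>2\qquad\text{for all }\xi\in M.\tag{10}$$

The integral is allowed to be infinite. Let $K_j=\{P\le j\}$, so that $K_0=\emptyset$, and let $\omega_0=0$. Suppose that $\omega_{j-1}\ge0$ has compact support in $U$ and satisfies (10) on $K_{j-1}$.

The function $I_{\omega_{j-1}}$ is lower semicontinuous, so the set $N_j=\{\xi\in K_j:I_{\omega_{j-1}}(\xi)\le2\}$ is compact. The same function is nonincreasing along orbits. Hence the forward orbit of any $\xi\in N_j$ avoids $K_{j-1}$, and therefore meets the open set $U\setminus K_{j-1}$.

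Some nonnegative bump function supported in $U\setminus K_{j-1}$ has integral greater than $2$ along this orbit, and thus along the orbits of all nearby points. Finitely many such bumps serve all of $N_j$. Add them to $\omega_{j-1}$ to obtain $\omega_j$, which satisfies (10) on $K_j$. Since $\omega_j=\omega_{j-1}$ on $K_{j-1}$, the limit $\omega$ is smooth and satisfies (10).

*Step 2.* Choose a smooth nondecreasing $Q\ge1$ with $\omega\le Q(P)$, and put $\ell=(P+2)Q(P+2)\ge3$. Define

$$W_0(\xi)=\int_0^\infty\ell(\Phi_t\xi)\,\chi\Big(\int_0^t\omega(\Phi_\tau\xi)\,d\tau\Big)dt.$$

By (10), the integrand vanishes beyond a finite time, locally uniformly in $\xi$. Thus $W_0$ is locally Lipschitz. Its derivative along the flow is the continuous function

$$R(\xi)=-\ell(\xi)-\omega(\xi)\int_0^\infty\ell(\Phi_t\xi)\,\chi'\Big(\int_0^t\omega(\Phi_\tau\xi)\,d\tau\Big)dt.$$

In particular, $\nabla W_0\cdot G=R$ almost everywhere, and $R=-\ell\le-3$ on $M\setminus U$.

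For $0\le t\le1/Q(P(\xi)+1)$ we have $|P(\Phi_t\xi)-P(\xi)|\le1$. At these times the argument of $\chi$ is at most $1$, and $\ell(\Phi_t\xi)\ge(P(\xi)+1)Q(P(\xi)+1)$. Hence $W_0\ge P+1$.

*Step 3.* Let $(\zeta_i)_{i\ge1}$ be a locally finite smooth partition of unity with compact supports. Let $W_i$ be a mollification of $W_0$ near $\operatorname{supp}\zeta_i$. Then $\nabla W_i(\xi)\cdot G(\xi)$ is an average, over nearby points $\xi'$, of

$$R(\xi')+\nabla W_0(\xi')\cdot\big(G(\xi)-G(\xi')\big).$$

Since $\nabla W_0$ is locally bounded, $W_i\to W_0$ and $\nabla W_i\cdot G\to R$ uniformly on $\operatorname{supp}\zeta_i$ as the mollification radius tends to zero. For $W=\sum_i\zeta_iW_i$,

$$\nabla W\cdot G-R=\sum_i\Big[\zeta_i(\nabla W_i\cdot G-R)+(\nabla\zeta_i\cdot G)(W_i-W_0)\Big].$$

Choose the radii so that the $i$th summand has absolute value at most $2^{-i}$, and $|W_i-W_0|\le1$ on $\operatorname{supp}\zeta_i$. Then $W\ge P$, and $\nabla W\cdot G\le-2$ on $M\setminus U$. $\blacksquare$

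The second ingredient is a time-varying flow that carries every point through $T$ while obeying a sign rule. At time $s$, the first coordinate may increase only where $P<s$, and may decrease only where $P>s$. To decrease it, we slide along $e_2$ to a region where $P$ is large, make the move there, and slide back.

**Lemma 4.** *Let $m\ge2$, let (a) hold, and let $P$ be an exhaustion function of $Y$. There is a smooth $a:Y\times\mathbb R\to\mathbb R^m$ such that:*

1. *$a_1(y,s)\,(s-P(y))>0$ whenever $a_1(y,s)\ne0$;*
2. *every solution of $dy/ds=a(y,s)$, with any initial point and initial time, exists for all later $s$ and meets $T$.*

*Proof.* Fix an integer $j\ge1$. Call a smooth compactly supported vector field $c$ on $Y$ *admissible* if one of the following holds:

- $c_1\equiv0$;
- $c_1\ge0$ and $\operatorname{supp}c\subseteq\{P<j\}$;
- $c_1\le0$ and $\operatorname{supp}c\subseteq\{P>j+1\}$.

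Let $\mathcal G_j$ consist of the diffeomorphisms $\sigma$ of $Y$ for which both $\sigma$ and $\sigma^{-1}$ are finite compositions of maps $\exp(c)$ with $c$ admissible. This is a group.

*Step 1: each component of $\{P<j\}$ lies in one orbit of $\mathcal G_j$.* Let $P(p)<j$. The ray from $p$ in direction $e_2$ leaves the compact set $\{P\le j+1\}$ while it is still in $Y$. Hence there are $\tau>0$ and an open ball $O$ centered at $p$ with

$$\overline O\subseteq\{P<j\},\qquad \overline O+[0,\tau]e_2\subseteq Y,\qquad \overline O+\tau e_2\subseteq\{P>j+1\}.$$

Take $\zeta\in C_c^\infty(Y)$ equal to $1$ on $\overline O+[0,\tau]e_2$, and put $\vartheta=\exp(\tau\zeta e_2)$. Then $\vartheta\in\mathcal G_j$, and $\vartheta$ is translation by $\tau e_2$ on $O$.

Given $q\in O$, let $c=\tilde\zeta\,(q-p)$, where $\tilde\zeta\in C_c^\infty(O)$ is nonnegative and equals $1$ on the segment $[p,q]$. Then $\exp(c)(p)=q$. Name the two fields $\pm c$ as $c^+$ and $c^-$, so that $c^+_1\ge0$ and $c^-_1\le0$.

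The field $c^+$ is admissible. So is the translate $\hat c(y)=c^-(y-\tau e_2)$. Since $\vartheta$ pushes $c^-$ forward to $\hat c$,

$$\exp(c^-)=\vartheta^{-1}\circ\exp(\hat c)\circ\vartheta.$$

Thus both $\exp(c)$ and its inverse $\exp(-c)$ are compositions of admissible flows. It follows that $O$ lies in the orbit of $p$. The orbits therefore partition $\{P<j\}$ into open sets, which proves the claim.

*Step 2: the flow on $[j,j+1]$.* Let $\Omega_j$ be the union of those components of $\{P<j\}$ that meet $T$. These bounded open sets increase with $j$. They cover $Y$, because (a) joins each point to $T$ by a compact path in $Y$. Hence each point of $Y$ belongs, for all large $j$, to the compact set

$$L_j=\{y:\operatorname{dist}(y,\mathbb R^m\setminus\Omega_j)\ge1/j\}\subseteq\Omega_j.$$

By Step 1, the open sets $\sigma^{-1}(T)$ with $\sigma\in\mathcal G_j$ cover $L_j$. Choose a finite subcover, given by $\sigma_1,\dots,\sigma_\nu$. Expand the sequence

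$$\sigma_1,\ \sigma_1^{-1},\ \dots,\ \sigma_\nu,\ \sigma_\nu^{-1}$$

into admissible flows $\exp(c^1),\exp(c^2),\dots$, listed in the order in which they are applied. For $s\in[j,j+1]$, set

$$a(y,s)=\sum_l\rho_l(s)\,c^l(y).$$

Here the finitely many smooth functions $\rho_l\ge0$ have integral $1$, and their compact supports in $(j,j+1)$ are disjoint and ordered by $l$.

Do this for every $j\ge1$, and put $a=0$ for $s\le1$. The resulting field is smooth. Property 1 follows from admissibility, because $j<s<j+1$ on the support of each $\rho_l$.

Solutions exist for all later $s$, since $a$ has compact support in $y$ on each bounded $s$-interval. During $[j,j+1]$, every point of $L_j$ visits $T$, and every point of $Y$ ends where it began. A solution therefore takes one and the same value at all integer times after its start. This value lies in $L_j$ for large $j$, which proves property 2. $\blacksquare$

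The sign rule allows us to turn $s-P(y)$ into the velocity of $y_1$.

**Lemma 5.** *If $m\ge2$ and (a) holds, a $(2,1,\dots,1)$-pair exists.*

*Proof.* Take $P$ and $a$ as in Lemma 4. Apply Lemma 3 with $M=Y\times\mathbb R$, $U=T\times\mathbb R$ and $G=(a,1)$ to obtain an exhaustion function $W(y,s)$. Put

$$w=s-P(y),\qquad\mu=\partial W/\partial y_1,$$

and consider the relatively closed set

$$\Sigma=\{(y,s)\in M:\ y\notin T,\ \ dW=\mu\,dy_1\}.$$

On $\Sigma$ we have $\mu a_1=\nabla W\cdot G<0$. Thus $a_1\neq0$, and $a_1$ has the sign of $w$ by Lemma 4. Hence $\mu w<0$ on $\Sigma$.

Since $P(y)+w^2$ is an exhaustion function of $M$, there is a smooth nondecreasing $Q\ge1$ with

$$Q(P+w^2)>\frac{\Delta(y)(1+\mu^2)+\lambda W^2}{|\mu w|}\qquad\text{on }\Sigma.\tag{11}$$

Define $\Theta(y,s)=(y,z)$ by $z=w\,Q(P+w^2)$. Then $\partial z/\partial s=Q+2w^2Q'\ge1$. So $\Theta$ is a diffeomorphism from $M$ onto $Y\times\mathbb R=Z_{(2,1,\dots,1)}$, where $z$ is the coordinate $\eta^1_2$. The function $V=W\circ\Theta^{-1}$ is therefore an exhaustion function.

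We check (3). The equation $\beta=0$ says that $dV$ is a multiple of $dy_1$. Since $\Theta$ preserves $y$, the differential $dW$ is the same multiple of $dy_1$ at the preimage. If also $y\notin T$, this preimage lies in $\Sigma$ and $dV=\mu\,dy_1$. By (11),

$$\begin{aligned}\alpha_0&=\mu z+\Delta(1+\mu^2)+\lambda W^2\\&=-|\mu w|\,Q(P+w^2)+\Delta(1+\mu^2)+\lambda W^2<0.\end{aligned}$$

Formula (4) completes $V$ to a pair. $\blacksquare$

*Proof of Theorem 1.* The implications (d)$\Rightarrow$(c)$\Rightarrow$(b) are immediate.

Assume (b). By (A2), each component of $Y$ contains the output of some state in $\mathcal C$. Steering that state gives a path in $Y$ ending in $T$. This proves (a).

Assume (a), and fix $\lambda$ and $\Delta$. If $m\ge2$, relabel the outputs so that $\gamma_1\ge2$. Lemmas 5 and 2 then give (d).

If $m=1$, enumerate the component intervals $I_1,I_2,\dots$ of $Y$. Choose diffeomorphisms $\varphi_i:I_i\to\mathbb R$, each vanishing at a point of $T$, and put $F=i+\varphi_i^2$ on $I_i$. This is an exhaustion function of $Y$ with all critical points in $T$. Proposition 1 gives (d). $\blacksquare$

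### C. Tame Safe Sets and First-order Systems

Call $Y$ *tame* if it has an exhaustion function with compact critical set. Two common classes are tame.

- If $\psi$ is a polynomial, take $1+|y|^2+1/\psi$. This smooth semialgebraic function has finitely many critical values by the semialgebraic Sard theorem [18].
- If $Y$ is bounded, $\psi$ is smooth, and $\nabla\psi\neq0$ on $\partial Y$, take $1+1/\psi$.

**Theorem 2.** *Let Assumption 1 hold.*

1. *Let $\gamma$ be arbitrary, let $Y$ be tame, and let (a) hold. Then (1) is globally certifiable. The controller can be chosen so that solutions from $\mathcal C$ with $\Delta$-bounded disturbance stay in $\mathcal C$ for all $t\ge0$ and visit $\mathcal X^r$ in every interval $[t,t+1/\lambda)$.*
2. *Let $\gamma=(1,\dots,1)$, and let $h:\mathcal C\to Y$ be a diffeomorphism. Then Problem 1 is solvable if and only if $Y$ has an exhaustion function with all critical points in $T$. If $T$ has compact closure in $Y$, this holds if and only if $Y$ is tame and (a) holds.*

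*Proof.* 1) By Proposition 1 and Lemma 2, it suffices to find an exhaustion function with finitely many critical points, all in $T$.

Let $F_0$ be an exhaustion function with compact critical set. It attains a minimum on each component of $Y$, so there are finitely many components. For $m=1$, the function from the proof of Theorem 1 therefore works.

Let $m\ge2$. Morse functions are dense in the strong $C^\infty$ topology [19, Ch. 6]. Choose a Morse function $F_1$ with $|F_1-F_0|<1$ everywhere, and with $|\nabla F_1-\nabla F_0|<|\nabla F_0|$ outside a compact neighborhood of the critical set of $F_0$. Then $F_1+1$ is an exhaustion function. Its critical set is compact and discrete, hence finite.

Removing finitely many points does not disconnect a component of $Y$. Also, compactly supported diffeomorphisms act transitively on any connected open set. By (a), we can therefore move the critical points into $T$ one at a time, keeping the others fixed. If $\sigma$ is the resulting diffeomorphism, take $F=F_1\circ\sigma^{-1}+1$.

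2) A solution of Problem 1 induces a locally Lipschitz vector field on $Y$ whose forward solutions all meet $T$. Lemma 3 gives an exhaustion function with no critical point outside $T$. The converse is Proposition 1.

Such a function attains a minimum on every component, so (a) holds. If $T$ has compact closure in $Y$, its critical set is compact, so $Y$ is tame. The remaining implication is part 1. $\blacksquare$

**Remark 1.** For bounded $Y$, the hypothesis of [5] implies (a), because a maximizer of $\psi$ on each component must lie in $T$. If $\psi$ is also smooth, Proposition 1 applies directly with $F=1+1/\psi$. Lemma 1 lengthens one chain at a time and then selects all inputs afresh. Thus no derivative of an input appears, even when the outputs are coupled and their relative degrees differ.

**Remark 2.** Safety survives an underestimated disturbance bound. Since $\Delta\ge1$ and $\nabla V\cdot\delta\le|\nabla V|^2+|\delta|^2/4$, the controller (8) gives

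$$\dot V\le B-\lambda V^2+|\delta|^2/4$$

for every $\delta$. By the continuation argument in Lemma 2, no essentially bounded $\delta$ can make a solution leave $\mathcal C$ before it enters $\mathcal X^r$. Arrival itself is no longer guaranteed.

**Remark 3.** Theorem 1 guarantees safety up to arrival, as in [2], [6]. One switch at arrival keeps the output in $T$ forever. For this, apply Theorem 2(1) with both $Y$ and $T$ replaced by a ball in $T$ around the current output.

## IV. Examples

We give two planar examples, both verified analytically.

**Example 1** (An annular track). Let $\psi=(|y|^2-1)(4-|y|^2)$, and let $T\subseteq Y$ be any open disc centered at $(\sqrt{5/2},0)$. The whole circle $|y|^2=5/2$ is critical for $\psi$, so the hypothesis of [5] fails.

For $0<\rho<1$, put

$$F(y)=2+\frac1{\psi(y)}+\frac{\sqrt{1-\rho^2}\;y_2}{|y|-\rho y_1}.$$

In polar coordinates the last term is $\sqrt{1-\rho^2}\,\sin\theta/(1-\rho\cos\theta)$. It takes values in $[-1,1]$, and its derivative vanishes exactly when $\cos\theta=\rho$. Hence $F$ is an exhaustion function whose only critical points are

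$$\sqrt{5/2}\,\big(\rho,\ \pm\sqrt{1-\rho^2}\big).$$

Both lie in $T$ when $\rho$ is close to $1$. For any system satisfying Assumption 1 with these output sets, Proposition 1 gives an explicit controller. From every point of the track and with any initial derivatives, the output reaches $T$ before time $1/\lambda$ and never leaves the track.

**Example 2** (A periodic field of obstacles). Let $\psi=1-\cos y_1-\cos y_2$, and let $T$ be the open unit disc centered at $(\pi,\pi)$. The complement of $Y$ consists of one compact convex obstacle in each square $2\pi\nu+[-\pi/2,\pi/2]^2$, $\nu\in\mathbb Z^2$. So $Y$ is connected, $T$ has compact closure in $Y$, and (a) holds.

The boundaries of the squares $2\pi\nu+[-\pi,\pi]^2$ lie in $Y$. Their winding numbers about the points $2\pi\nu$ show that they are independent in $H_1(Y)$. A tame set, on the other hand, deformation retracts along gradient lines onto a regular sublevel set. That set is a compact manifold with boundary, and so has finitely generated homology. Thus $Y$ is not tame.

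By Theorem 2(2), no locally Lipschitz static controller solves Problem 1 for $\dot y=u$. By Theorem 1, the system

$$\ddot y_1=u_1,\qquad\dot y_2=u_2$$

is globally certifiable for the same output sets, and so is $\ddot y=u$. The degree condition in Theorem 1 therefore cannot be removed.

## V. Conclusion

Under Assumption 1, with unbounded inputs and some relative degree at least two, smooth static feedback solves the reach-avoid problem on the whole safe set whenever open-loop control can. It does so with a smooth ECGBF, for any prescribed deadline and disturbance bound. For first-order systems there is an additional obstruction, which for a relatively compact target is exactly the failure of tameness.

The results do not cover input bounds or singularities of the decoupling matrix inside the safe set. The recursion of Proposition 1 is explicit once $F$ is known, whereas the construction for general open sets is an existence proof with no complexity or gain estimate. Quantitative versions for semialgebraic data are a natural next step.
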